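# Nonholonomic directional pursuit and evasion: Global feedbacks without a known turning bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Krstić recently gave a feedback with which one unicycle captures another from behind, in finite time, from every initial configuration. Their pursuer must know the evader's constant speed, must know a bound on its turning rate, and must be able to move more than $\sqrt2$ times as fast. We remove all three requirements. For any constant pursuer speed above a known upper bound on the evader's speed, we construct a smooth static steering law that achieves global directional capture of every evader with measurable speed and locally integrable turning rate. Its capture-time guarantee is arbitrarily close to the minimax time. Against an evader at top speed, the same law nearly attains the least small-signal $L^2$ gain from evader steering to pursuer steering available to a constant-speed pursuer with a deadline. At speed ratio $\nu$, this gain is $1-\nu+\sqrt{1-\nu+\nu^2}$.

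The static law has no a priori steering limit. When actuator limits are imposed and the evader's speed is constant and known, we show that a variable-speed pursuer can guarantee global directional capture exactly when its speed and turning limits both exceed the evader's. A switched feedback does so without knowing the evader's turning limit. For a faster evader, we obtain safety with no bound on the pursuer's turning rate, and a necessary and sufficient condition for spinaway.

## 1. Introduction

In [1], Wang and Krstić solved the directional pursuit and evasion problems of Krstić [2] from arbitrary initial configurations. The designs of [2] need no bound on the opponent's maneuvers, but require a favorable initial heading. Those of [1] accept any heading, but are tuned to a known bound $\omega_M$ on the opponent's turning rate, which is presented there as the price of globality. We show that this price need not be paid. We also determine how much speed, time and steering directional capture requires.

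**Related work.** The game of two cars goes back to Isaacs [3], who observed that a faster pursuer with no larger turning radius can capture by driving along the evader's track. Cockayne [4] proved that point capture is possible from all initial states exactly when the pursuer has greater speed and at least equal lateral acceleration. His problem has no terminal direction. Among feedback designs, bearing-only pursuit gives capture or tracking [5]. Recently, Patra, Jha and Hota [6] obtained finite-time capture of an arbitrarily agile slower evader by a Dubins pursuer, with a positive capture radius and no alignment.

Terminal angles are treated by linear-quadratic guidance [7, 8]. In particular, Shaferman and Shima [7] give saddle-point conditions for the linearized game and find that an angle constraint demands extra maneuverability. Saturated tracking laws for unicycles [9] give asymptotic convergence and feed forward the turning rate of the reference vehicle.

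**The work that we advance.** To our knowledge, [1, Theorem 1] is the strongest global feedback result on directional capture. The table compares it with Theorem 1 below. Here $\rho_0$ is the initial range, and $\varepsilon>0$ and $\eta\in(0,1)$ are arbitrary. Both laws are smooth and static, and they measure the same three variables.

| | [1, Theorem 1] | Theorem 1 |
|---|---|---|
| Evader turning rate | bounded by a known $\omega_M$ | locally integrable |
| Evader speed | known constant $v_M$ | unknown, varying in $[0,v_M]$ |
| Pursuer speed | from $(1+\varepsilon)v_M$ to $\sqrt2(1+\varepsilon)v_M$ | constant $(1+\varepsilon)v_M$ |
| Capture-time bound | $\frac{2\rho_0}{\varepsilon v_M}$ plus a reorientation term | $\frac{1+\eta}{1-\eta}\frac{\rho_0}{\varepsilon v_M}$ |

**Contributions.**

- Theorem 1 gives global directional capture with no turning bound. Its speed condition is necessary, and its time bound is optimal up to the factor $(1+\eta)/(1-\eta)$.
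- Theorem 2 identifies the least small-signal steering gain for constant speeds and capture by a deadline. The feedback of Theorem 1 attains it within a factor $1+\eta$. The lower bound holds even for a pursuer that knows the evader's future.
- Theorem 3 treats pursuit under actuator constraints, which [1] leaves to future work. For a variable-speed pursuer and an evader of known constant speed, it gives the exact solvability condition.
- Theorem 4 removes the turning bound from the evasion result [1, Theorem 2] and replaces its sufficient condition for spinaway by a necessary and sufficient one.

**Relation to earlier techniques.** From [1] we take the use of a saturated virtual line-of-sight angle, the range-generated clock, and the integral input-to-state stability (iISS) viewpoint. The new ingredients in Theorem 1 are a lead angle that needs no extra speed and an asymmetric gain that makes the range estimate independent of the opponent's steering. The averaging step in Lemma 3 follows the treatment of diminishing perturbations by Strauss and Yorke [10]. The linearized problem behind Theorem 2 is a game of the type studied in [7]. What we add is a lower bound for the nonlinear kinematics and its near attainment by a globally valid static law. Theorem 3 uses a boundary layer as in [11] and restarts as in switching adaptive control [12].

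## 2. Problem statement

The pursuer and the evader have positions $z_{\rm p},z_{\rm e}\in\mathbb C$, governed by $\dot z_j=v_je^{i\theta_j}$ and $\dot\theta_j=\omega_j$ for $j\in\{\mathrm p,\mathrm e\}$. Write $z_{\rm e}-z_{\rm p}=\rho e^{i\lambda}$, $\delta:=\lambda-\theta_{\rm e}$ and $\gamma:=\lambda-\theta_{\rm p}$. While $\rho>0$,

$$
\begin{aligned}
\dot\rho&=v_{\rm e}\cos\delta-v_{\rm p}\cos\gamma, &\qquad \dot\delta&=\dot\lambda-\omega_{\rm e},\\
\rho\dot\lambda&=v_{\rm p}\sin\gamma-v_{\rm e}\sin\delta, & \dot\gamma&=\dot\lambda-\omega_{\rm p}.
\end{aligned}\tag{1}
$$

As in [1], angles are unwrapped and take values in $\mathbb R$. Initial values carry the subscript $0$. Solutions are in the sense of Carathéodory, and differential inequalities hold almost everywhere.

Given $v_M>0$, call the opponent *admissible* if its speed is measurable with values in $[0,v_M]$ and its turning rate is locally integrable on $[0,\infty)$. The controller measures only $(\rho,\delta,\gamma)$. The objectives are those of [1].

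- **(P1) Directional pursuit.** For some $T<\infty$, $\rho>0$ on $[0,T)$ and $(\rho,\delta,\gamma)\to(0,0,0)$ as $t\to T^-$.
- **(P2) Directional evasion.** For a prescribed $\rho_{\min}\in(0,\rho_0)$, $\rho>\rho_{\min}$ at all times (safety), and $(\delta,\gamma)\to(0,\pi)$ as $t\to\infty$ (spinaway).

## 3. Directional pursuit of an arbitrarily maneuvering evader

The design depends on a speed ratio $\nu\in(0,1)$ and a tolerance $\eta\in(0,1)$. Set

$$
\begin{gathered}
q:=1-\nu,\qquad G:=q+\sqrt{q^2+\nu},\qquad \sigma:=\frac{\eta q}{3},\qquad c_0:=\sqrt{\frac{G^2-\nu^2}{\sigma}},\\
L:=\frac4q,\qquad k:=\frac{2L^2}{\eta},\qquad a:=\frac{\sigma}{4+4k},\qquad N:=\frac4{a\sigma}.
\end{gathered}\tag{2}
$$

Since $q^2+\nu=1-q+q^2$, we have

$$
G^2-\nu=2qG,\qquad 1+q/2\le G<2. \tag{3}
$$

Define the lead angle and the gain

$$
\begin{aligned}
\Gamma(x)&:=\operatorname{sgn}(x)\arcsin\sqrt{\nu^2\sin^2x+\sigma\tanh^2(c_0x)},\\
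\kappa(p)&:=k+Np+\sqrt{k^2+N^2p^2}.
\end{aligned}\tag{4}
$$

Both are real analytic (see Lemma 1 for $\Gamma$). The gain satisfies $\kappa\ge k$ everywhere, $\kappa(p)\le2k$ for $p\le0$, and $\kappa(p)\ge2Np$ for $p\ge0$.

**Theorem 1.** *Consider (1) with a constant speed $v_{\rm p}>v_M$. Let $\nu=v_M/v_{\rm p}$, $\eta\in(0,1)$, and*

$$
\omega_{\rm p}:=\frac{v_{\rm p}}{\rho}\,\kappa(\gamma\tilde\gamma)\,\tilde\gamma,\qquad \tilde\gamma:=\gamma+\Gamma(\delta). \tag{5}
$$

*For every admissible evader and all $\rho_0>0$ and $\delta_0,\gamma_0\in\mathbb R$, there is a unique maximal solution, defined on $[0,T)$, and it achieves (P1). For $0\le t_0\le t<T$,*

$$
\rho(t)\le(1+\eta)\rho_0-(1-\eta)(v_{\rm p}-v_M)t,\qquad T\le\frac{1+\eta}{1-\eta}\,\frac{\rho_0}{v_{\rm p}-v_M}, \tag{6}
$$

$$
|\delta(t)|+|\gamma(t)|\le2L^2\Big(|\delta(t_0)|+|\gamma(t_0)|+\int_{t_0}^t|\omega_{\rm e}|\,{\rm d}\tau\Big). \tag{7}
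$$

*The input $\omega_{\rm p}$ is integrable on $[0,T)$. If $\omega_{\rm e}$ is bounded on $[0,T)$, then so is $\omega_{\rm p}$, and $|\delta|+|\gamma|=O(T-t)$.*

*Conversely, from no initial configuration can a pursuer of speed at most $v_{\rm p}$ guarantee capture of all admissible evaders within a time smaller than $\rho_0/(v_{\rm p}-v_M)$. A pursuer of speed at most $v_M$ cannot guarantee capture at all.*

Three remarks precede the proof.

**Remark 1 (The lead angle).** To drive the unwrapped $\delta$ to zero, the pursuer's velocity across the line of sight must beat the evader's. To close the range, so must its velocity along the line of sight. The law in [1] makes each component exceed the evader's full speed, which costs the factor $\sqrt2$. The angle $\Gamma$ makes them exceed only $v_M|\sin\delta|$ and $v_M|\cos\delta|$, and any speed advantage suffices for that. In magnitude, $\Gamma$ is a slight enlargement of the classical constant-bearing lead angle.

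**Remark 2 (Why no turning bound is needed).** The range estimate in [1] requires the tracking error to be small. The evader's steering drives that error directly, so the gain must dominate $\omega_M$. Our range estimate uses instead the function

$$
R:=\rho\Big(1+\frac{a\gamma^2}{1+\gamma^2}\Big),
$$

whose derivative does not contain $\omega_{\rm e}$. When $\gamma\tilde\gamma<0$, the law turns the pursuer away from the line of sight. It then uses a gain of at most $2k$, which adds little to $R$. When $|\gamma|>|\Gamma(\delta)|$, closing speed may be lost. The gain is then large, and the decrease of $|\gamma|$ compensates for the loss. Thus $R$ decreases however the evader moves $\delta$.

**Remark 3 (Stability and gain size).** If $|\omega_{\rm e}|\le\omega_M$, the integral in (7) is at most $\omega_MT$. Then (6) and (7) give the class-$\mathcal K$ estimate of [1, Theorem 1] with a linear envelope, although the controller never uses $\omega_M$. Our bound on the range overshoot is relative to $\rho_0$, whereas that of [1] is additive. The gains (2) are conservative. As in [1], the steering is not bounded uniformly over initial states; Section 5 treats hard limits.

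**Proof of Theorem 1.**

***1. Closed-loop system and well-posedness.*** Put $x=\delta$, $y=\gamma$, $v=v_{\rm p}$, $n=v_{\rm e}/v_{\rm p}\in[0,\nu]$, $\vartheta=\theta_{\rm e}$ and $r=\rho$. The angles then obey, with the upper sign,

$$
\begin{gathered}
\dot x=\frac v\rho\,\ell-\dot\vartheta,\qquad \dot y=\frac v\rho\,(\pm\ell-K\tilde y),\\
\ell:=\sin y-n\sin x,\qquad \tilde y:=y+\Gamma(x),\qquad K:=\kappa\Big(\frac\rho r\,y\tilde y\Big).
\end{gathered}\tag{8}
$$

The lower sign and the case $r<\rho$ will be used for evasion.

On $\{\rho>0\}$, the closed-loop vector field is locally Lipschitz in the state, uniformly in $t$, and locally integrable in $t$. Hence there is a unique maximal solution on some $[0,T)$. Lemma 3(i) in Appendix C gives (7), so the angles are bounded on bounded time intervals. Also $|\dot\rho|\le2v$. If $T<\infty$, then $\rho$ has a limit at $T$, and maximality forces this limit to be zero.

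***2. Finite-time capture.*** Let $W:=y^2/(1+y^2)$, so that $R=\rho(1+aW)$. Since $|\cos y-n\cos x|\le2$, Lemma 2 in Appendix B gives

$$
\begin{aligned}
-\frac{\dot R}{v}&=(\cos y-n\cos x)(1+aW)-\frac{a\rho}{v}\dot W\\
&\ge\cos y-\nu|\cos x|-2a-\frac{a\rho}{v}\dot W\ \ge\ (1-\eta)q.
\end{aligned}
$$

Now $0<\rho\le R$, $R(0)\le(1+\eta)\rho_0$ and $qv=v_{\rm p}-v_M$. This proves (6). In particular $T<\infty$ and $\rho\to0$.

***3. Angular convergence at capture.*** Let $s:=\int_0^tv\rho^{-1}{\rm d}\tau$. A prime on a signal denotes ${\rm d}/{\rm d}s$. Since $\rho\le2v(T-t)$, we have $s\to\infty$ as $t\to T^-$. The heading $\vartheta$ has a finite limit at $T$, because $\omega_{\rm e}$ is locally integrable. Lemma 3(ii) therefore gives $(\delta,\gamma)\to(0,0)$.

***4. The steering input.*** The gain $K$ is bounded along the solution, by (7). Integrating (18) in Lemma 3 shows that $\int_0^\infty|\tilde y|\,{\rm d}s<\infty$. Hence $\int_0^T|\omega_{\rm p}|\,{\rm d}t=\int_0^\infty K|\tilde y|\,{\rm d}s<\infty$.

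Suppose that $|\omega_{\rm e}|\le\omega_M$, and let $V$ and $\ell_0$ be as in Lemma 3. Since $x\to0$ and $n\ge0$, for large $s$ we have

$$
|\ell_0|\ge|\sin\Gamma(x)|=(G+o(1))|x|,\qquad -\rho'/\rho=\cos y-n\cos x\le1 .
$$

By (3), $(1-1/L)G\ge(1-q/4)(1+q/2)\ge1+q/8$. So for large $s$, (18) gives $V'\le-(1+q/9)V+2L^2\rho\,\omega_M/v$, and therefore

$$
\Big(\frac V\rho\Big)'\le-\frac q9\,\frac V\rho+\frac{2L^2\omega_M}{v}.
$$

Thus $V/\rho$ is bounded. Both claims follow, since $|\omega_{\rm p}|\le vKV/\rho$, $|\delta|+|\gamma|\le V$ and $\rho\le2v(T-t)$.

***5. Sharpness.*** Let the evader move at speed $v_M$, turn within time $\tau>0$ to the direction $\lambda_0$, and then go straight. Against any pursuer of speed at most $v_{\rm p}$, the component of $z_{\rm e}-z_{\rm p}$ in that direction is at least $\rho_0-2v_M\tau-(v_{\rm p}-v_M)t$. Taking $\tau$ small proves both converse statements, the second with $v_{\rm p}=v_M$. ∎

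## 4. The steering energy of directional capture

The slope $\Gamma'(0)=G$ was chosen to minimize the steering energy needed in the final approach.

**Theorem 2.** *Let both speeds be constant, with $v_{\rm e}=v_M=\nu v_{\rm p}$, and recall that $G=1-\nu+\sqrt{1-\nu+\nu^2}$.*

*(i) There are $\epsilon_0,C>0$, depending only on $\nu$ and $\eta$, such that under (5),*

$$
\int_t^T\omega_{\rm p}^2\,{\rm d}\tau\le(1+\eta)^2G^2\int_t^T\omega_{\rm e}^2\,{\rm d}\tau+Cv_{\rm p}\frac{\delta(t)^2+\gamma(t)^2}{\rho(t)} \tag{9}
$$

*whenever $|\delta(t)|+|\gamma(t)|+\int_t^T|\omega_{\rm e}|\,{\rm d}\tau\le\epsilon_0$. On every solution, this condition holds for all $t$ close to $T$.*

*(ii) Let $\delta_0=\gamma_0=0$, and fix $\rho_0>0$, a deadline $\bar T<\infty$ and $G_1\in(0,G)$. There is a bounded piecewise affine function $w$ with the following property for all small $\epsilon>0$. If $\omega_{\rm e}=\epsilon w$, then every steering signal that achieves (P1) at a time $T\le\bar T$ satisfies*

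$$
\int_0^T\omega_{\rm p}^2\,{\rm d}t>G_1^2\int_0^T\omega_{\rm e}^2\,{\rm d}t .
$$

**Remark 4 (Preview does not help).** From an aligned start, the last term of (9) vanishes at $t=0$. So $G$ is the infimum of the achievable small-signal gains. Part (ii) allows $\omega_{\rm p}$ to depend on the whole future of $\omega_{\rm e}$, while (5) does not even use its present value.

**Proof of Theorem 2.**

***1. Linearization in the stretched time.*** Let $X=(\delta,\gamma)^\top$, $u=\rho\omega_{\rm p}/v_{\rm p}$, $d=\rho\omega_{\rm e}/v_{\rm p}$ and $K_0=\kappa(0)=2k\ge64/\eta$. By (8),

$$
X'=AX+Bd+O(|X|^2),\qquad u=FX+O(|X|^2),\qquad \rho'/\rho=-q+O(|X|^2),
$$

where the remainders do not depend on $d$, and

$$
A=\begin{pmatrix}-\nu&1\\-\nu-K_0G&1-K_0\end{pmatrix},\qquad B=\begin{pmatrix}-1\\0\end{pmatrix},\qquad F=K_0\begin{pmatrix}G&1\end{pmatrix}.
$$

Direct computation gives

$$
F(\zeta I-A)^{-1}B=\frac{K_0(G+\nu-G\zeta)}{\zeta^2+(K_0-q)\zeta+K_0(G+\nu)},
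$$

and the denominator is the characteristic polynomial of $A$. Put $A_q=A+\frac q2I$ and $\beta=G+\nu-q/2>0$. The identity in (3) is equivalent to $G+\nu+Gq/2=G\beta$. Hence

$$
F(\zeta I-A_q)^{-1}B=\frac{G(\beta-\zeta)}{D(\zeta)},\qquad D(\zeta)=\frac{\zeta^2}{K_0}+\Big(1-\frac{2q}{K_0}\Big)\zeta+\beta+\frac{3q^2}{4K_0}.
$$

The coefficients of $D$ are positive, so $A_q$ is Hurwitz. For real $\xi$, expanding and discarding nonnegative terms gives

$$
|D(i\xi)|^2\ge\beta^2+\Big(1-\frac{4q+2\beta}{K_0}\Big)\xi^2\ge\Big(1-\frac7{K_0}\Big)(\beta^2+\xi^2),
$$

because $4q+2\beta=2+q+2G<7$. The $H^\infty$ norm of $F(\zeta I-A_q)^{-1}B$ is therefore at most $G(1-7\eta/64)^{-1/2}$, which is less than $G_2:=(1+\eta)G$.

***2. Dissipation.*** The strict bounded real lemma [13] states that, when $A_q$ is Hurwitz and this norm is less than $G_2$, there is a matrix $P>0$ with

$$
A_q^\top P+PA_q+F^\top F+G_2^{-2}PBB^\top P<0 .
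$$

Let $S=X^\top PX/\rho$. Then $\rho S'=2X^\top P(A_qX+Bd)+O(|X|^3)$. Completing the square in $d$ gives, for some $c>0$,

$$
\rho S'+u^2-G_2^2d^2\le-c|X|^2+O(|X|^3).
$$

The right side is nonpositive in a neighborhood of $X=0$. By (7), $X$ stays in that neighborhood on $[t,T)$ if $\epsilon_0$ is small. Multiplying by $v_{\rm p}^2/\rho^2$ yields $v_{\rm p}\dot S+\omega_{\rm p}^2\le G_2^2\omega_{\rm e}^2$. Integration and $S\ge0$ give (9). The last assertion of (i) follows from (P1) and the integrability of $\omega_{\rm e}$.

***3. The worst maneuver.*** For $b\in\mathbb R$,

$$
G^2\!\int_0^1(\tau-b)^2{\rm d}\tau-\int_0^1(\nu\tau-b)^2{\rm d}\tau=(G^2-1)b^2-(G^2-\nu)b+\frac{G^2-\nu^2}{3}.
$$

The discriminant of this quadratic is $\frac13[4q^2G^2-(G^2-\nu)^2]$, which vanishes by (3). Let $b$ be its root. Choose units with $v_{\rm p}=1$ and $\rho_0=q$, and axes with $\lambda_0=0$. Set $w(t)=\nu(1-t)-b$ on $[0,1]$ and $w=0$ afterward. By the choice of $b$,

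$$
\|1-t-b\|_{L^2(0,1)}=\|w\|_2/G. \tag{10}
$$

***4. The lower bound.*** Suppose that (ii) fails along a sequence $\epsilon\to0$. The corresponding signals satisfy $\|\omega_{\rm p}\|_{L^2(0,T)}\le G_1\epsilon\|w\|_2$. Since $T\le\bar T$, both headings are $O(\epsilon)$ on $[0,T]$. Capture means that

$$
\int_0^T(e^{i\theta_{\rm p}}-\nu e^{i\theta_{\rm e}})\,{\rm d}t=q .
$$

The real part gives $T=1+O(\epsilon^2)$. The imaginary part gives $\int_0^T(T-t)(\omega_{\rm p}-\nu\omega_{\rm e})\,{\rm d}t=O(\epsilon^3)$. Alignment gives $\int_0^T(\omega_{\rm p}-\omega_{\rm e})\,{\rm d}t=0$. Combining these,

$$
\int_0^T(T-t-b)\,\omega_{\rm p}\,{\rm d}t=\int_0^T\big(\nu(T-t)-b\big)\omega_{\rm e}\,{\rm d}t+O(\epsilon^3)=\epsilon\|w\|_2^2+o(\epsilon).
$$

By the Cauchy–Schwarz inequality and (10), the left side is at most $(G_1/G)\epsilon\|w\|_2^2+o(\epsilon)$. This contradicts $G_1<G$. ∎

## 5. Directional pursuit under actuator limits

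In this section the evader has a known constant speed $v_{\rm e}>0$ and a measurable turning rate with $|\omega_{\rm e}|\le\omega_M$. The pursuer controls both of its inputs, subject to

$$
0<v_{\rm p}\le\bar v,\qquad|\omega_{\rm p}|\le\Omega, \tag{11}
$$

where $\Omega>0$. We state the controller in units with $v_{\rm e}=\Omega=1$.

If $\bar v>1$, fix $\varepsilon\in(0,1)$ with $1+\varepsilon\le\bar v$. For $\mu\in(0,\varepsilon/10]$, $j\in\{-1,1\}$ and $J\in\mathbb Z$, let $\mathcal C(j,J)$ be the feedback

$$
\begin{gathered}
v_{\rm p}=|Z|,\qquad\omega_{\rm p}=\operatorname{sat}(\psi/g^2),\\
g:=\mu\sqrt{\frac{\rho}{1+\rho}},\qquad Z:=1+g\,(j+i\tanh\delta)\,e^{i\delta},\qquad\psi:=\gamma-\delta+\arg Z-2\pi J .
\end{gathered}\tag{12}
$$

Here $\operatorname{sat}$ is the projection onto $[-1,1]$ and $\arg$ is the principal argument. Since $|Z-1|\le\sqrt2\mu<0.15\,\varepsilon$, this law respects (11) and is locally Lipschitz for $\rho>0$.

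Let $\varrho(\alpha):=2+(\alpha+1)/\mu$. An *attempt* runs through four modes, skipping any whose exit condition already holds.

1. **Dodge.** Use $v_{\rm p}=1+\varepsilon$ until $\cos\gamma\le0$. Steer with $\omega_{\rm p}=-1$ if $(1+\varepsilon)\sin\gamma\ge\sin\delta$ on entry, and with $\omega_{\rm p}=1$ otherwise.
2. **Run.** Use $v_{\rm p}=1+\varepsilon$ and $\omega_{\rm p}=0$ until $\rho\ge\varrho(\pi)$.
3. **Recede.** On entry, choose $J$ with $|\gamma-\delta-2\pi J|\le\pi$. Use $\mathcal C(-1,J)$ until $\rho\ge\varrho(|\gamma-\delta|)$.
4. **Close.** Use $\mathcal C(1,0)$.

In each of modes 3 and 4, *lock* is the first time at which $|\psi|\le g^2$. The attempt is *aborted* if, in one of these modes, $\rho$ falls to $1$ before lock or $|\psi|$ reaches $2g^2$ after lock. The first attempt uses $\mu=\varepsilon/10$. Each abort starts a new attempt with $\mu$ halved.

**Theorem 3.** *In this setting, a nonanticipative pursuit strategy that satisfies (11) and achieves (P1) from every initial configuration, against every such evader, exists if and only if*

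$$
\bar v>v_{\rm e}\qquad\text{and}\qquad\Omega>\omega_M. \tag{13}
$$

*When (13) holds, the controller above achieves (P1) after finitely many switches, without using $\omega_M$. Condition (13) remains necessary if alignment is required only modulo $2\pi$.*

**Remark 5 (Comparison with point capture).** Cockayne's conditions [4] read $\bar v>v_{\rm e}$ and $\bar v\Omega\ge v_{\rm e}\omega_M$, so speed can make up for slow turning. By (13), this trade is unavailable for directional capture. The sufficiency of (13) is suggested by Isaacs' track following [3] at a speed just above $v_{\rm e}$. That strategy, however, stores the track and does not exclude a misaligned contact on the way. Our controller makes a detour, and we claim neither (6) nor (7) for it.

**Proof of Theorem 3.** In Parts 1–4, assume (13), so that $\omega_M<1$.

***1. Modes 1 and 2 end without contact.*** By reflection, assume that $\omega_{\rm p}=-1$ in mode 1. Let $v=1+\varepsilon$ and $h=v\sin\gamma-\sin\delta$, so that $h\ge0$ on entry. From (1),

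$$
\frac{\rm d}{{\rm d}t}(\rho h)=\rho\,(v\cos\gamma+\omega_{\rm e}\cos\delta)\ge\rho\,(v\cos\gamma-|\cos\delta|).
$$

Moreover,

$$
v^2\cos^2\gamma-\cos^2\delta=v^2-1-h(v\sin\gamma+\sin\delta)\ge(v+1)(\varepsilon-|h|).
$$

As $\cos\gamma>0$ in this mode, $\rho h$ is strictly increasing wherever $|h|<\varepsilon$. Hence $h>0$ after entry. So $\dot\gamma=1+h/\rho\ge1$, and the mode lasts for a time at most $\pi$.

Suppose that $\rho\to0$ at a time $t_*$ during the mode or at its end. Then $\gamma$ converges, being monotone and bounded. Since $\gamma-\delta$ is Lipschitz, $\delta$ and $h$ converge too. We have $\int h/\rho\,{\rm d}t\le\pi$, while $\int\rho^{-1}{\rm d}t=\infty$ because $\rho$ is Lipschitz. Therefore $h\to0$. But then $\rho h$ is positive and increasing near $t_*$, which contradicts $\rho h\to0$.

In mode 2, $-\rho\cos\gamma$ is the component of $z_{\rm p}-z_{\rm e}$ along the pursuer's fixed heading. It starts nonnegative and grows at rate at least $\varepsilon$. So this mode also ends in finite time without contact.

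***2. Motion before lock.*** In mode 3 or 4, let $\alpha=|\gamma-\delta-2\pi J|$ on entry. In both cases $\rho\ge\varrho(\alpha)$ on entry. Before lock, $\psi$ keeps its sign and $\omega_{\rm p}=\operatorname{sgn}\psi$. Since $\dot\gamma-\dot\delta=\omega_{\rm e}-\omega_{\rm p}$ and $|\arg Z|\le1$, at time $t$ after entry

$$
0<|\psi|\le\alpha+1-(1-\omega_M)t .
$$

This phase therefore lasts at most $(\alpha+1)/(1-\omega_M)$, and $\rho\ge1$ in it by the abort rule. Suppose that

$$
3\mu\le1-\omega_M. \tag{14}
$$

Then $|\dot\rho|\le3$ shows that $\rho\ge2$ in this phase, so no abort occurs in it.

***3. Motion after lock.*** Now $|\psi|\le2g^2$ and $g\le\mu\le1/10$. By (1) and (12),

$$
\dot\rho+i\rho\dot\lambda=e^{-i\delta}(1-Ze^{-i\psi})=-g\,(j+i\tanh\delta)+\Delta,\qquad|\Delta|\le2.3\,g^2\le g/4. \tag{15}
$$

Thus $\frac34g\le-j\dot\rho\le\frac54g$ and $|\rho\dot\lambda|\le\frac54g$.

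**Invariance of the layer.** We have $0\le g\,{\rm d}g/{\rm d}\rho\le\mu^2/2$ and $g^2/\rho\le\mu^2$. Hence $|\dot g|\le\frac58\mu^2$ and $g|\dot\delta|\le\frac54\mu^2+\mu$. The derivative of $(j+i\tanh\delta)e^{i\delta}$ with respect to $\delta$ has modulus at most $2$, so

$$
|\dot Z|\le\sqrt2\,|\dot g|+2g|\dot\delta|\le2.34\,\mu .
$$

With $|Z|\ge0.85$, this gives $|\dot Z/Z|+|2g\dot g|\le3\mu$. Since $\dot\psi=\omega_{\rm e}-\omega_{\rm p}+\operatorname{Im}(\dot Z/Z)$,

$$
\frac{\rm d}{{\rm d}t}\big(|\psi|-g^2\big)\le\omega_M-1+3\mu\qquad\text{when }g^2\le|\psi|\le2g^2 .
$$

Under (14), the inequality $|\psi|\le g^2$ therefore persists, and no abort occurs after lock either.

***4. Capture and alignment.*** Repeated halving eventually enforces (14), so some attempt is never aborted. Consider that attempt, whether or not it satisfies (14). After lock in mode 3, we have $\dot\rho\ge\frac34g$ and $|\gamma-\delta|\le2\pi|J|+2$. So mode 3 ends in finite time.

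After lock in mode 4, $\dot\rho\le-\frac34g$. Since $1/g$ is integrable at $\rho=0$, the range first vanishes at a finite time $T$. Let $U=|\delta|+T-t$. By (15) and $|\omega_{\rm e}|\le1$,

$$
\dot U\le\frac g\rho\big(-\tanh|\delta|+3g\big)\le\frac g\rho\big(-\tanh U+(T-t)+3g\big).
$$

Here $(T-t)+3g\to0$. Also $\int^Tg/\rho\,{\rm d}t=\infty$, because $-\dot\rho/\rho\le\frac54g/\rho$. Hence $U\to0$. Thus $\delta\to0$ and $\gamma=\psi+\delta-\arg Z\to0$, which is (P1).

***5. Necessity.*** If $\bar v\le v_{\rm e}$, an evader with $\delta_0=0$ that goes straight is never caught.

If $\omega_M\ge\Omega=1$, start with $\gamma_0-\delta_0=\pi$. Let $\Theta(t)=\theta_{\rm p}(t)-\theta_{\rm p}(0)$, extended by zero for $t<0$. For $l=0,1,2,\dots$, let the evader use

$$
\omega_{\rm e}=\Theta(l)-\Theta(l-1)\qquad\text{on }[l,l+1).
$$

Against a nonanticipative pursuer, this defines by induction an input with $|\omega_{\rm e}|\le1$. On $[l,l+1]$, the quantity $\theta_{\rm e}(t)-\theta_{\rm e}(0)$ is a convex combination of $\Theta(l-1)$ and $\Theta(l)$. Both lie within $2$ of $\Theta(t)$. So $\gamma-\delta=\theta_{\rm e}-\theta_{\rm p}$ stays in $[\pi-2,\pi+2]$, and alignment fails even modulo $2\pi$. ∎

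## 6. Evasion against an arbitrarily maneuvering pursuer

The functions (4) also solve (P2). Let $\phi:=\gamma-\pi$.

**Theorem 4.** *Consider (1) with a constant speed $v_{\rm e}>v_M$. Let $\nu=v_M/v_{\rm e}$, $\eta\in(0,1)$, $\rho_{\min}>0$, and*

$$
\omega_{\rm e}:=\frac{v_{\rm e}}{\rho}\,\kappa\Big(\frac{\rho\,\delta\tilde\delta}{\rho-\rho_{\min}}\Big)\tilde\delta,\qquad\tilde\delta:=\delta-\Gamma(\phi).
$$

*For every admissible pursuer and all $\rho_0>\rho_{\min}$ and $\delta_0,\phi_0\in\mathbb R$, there is a unique solution on $[0,\infty)$. It satisfies $\sup_t(1+t)|\omega_{\rm e}(t)|<\infty$ and*

$$
\rho(t)-\rho_{\min}\ge(1-\eta)\big[\rho_0-\rho_{\min}+(v_{\rm e}-v_M)t\big]. \tag{16}
$$

*Spinaway occurs if and only if*

$$
\lim_{t\to\infty}\ \sup_{t\le\tau\le2t}|\theta_{\rm p}(\tau)-\theta_{\rm p}(t)|=0. \tag{17}
$$

*If (17) fails, no evader motion whose speed lies between two positive constants achieves spinaway.*

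**Remark 6 (The spinaway condition).** The hypothesis $t\,\omega_{\rm p}(t)\to0$ of [1, Theorem 2] implies (17). Condition (17) also admits steering that does not decay, such as $\omega_{\rm p}(t)=\sin(t^2)$.

**Proof of Theorem 4.**

***1. Closed-loop system and safety margin.*** Put $x=\phi$, $y=-\delta$, $v=v_{\rm e}$, $n=v_{\rm p}/v_{\rm e}$, $\vartheta=\theta_{\rm p}$ and $r=\rho-\rho_{\min}$. Then $\tilde y=-\tilde\delta$, system (8) holds with the lower sign, and $\dot r=v(\cos y+n\cos x)$. As in Theorem 1, the maximal solution in $\{r>0\}$ is unique, and it can end in finite time only if $r\to0$. With $W=y^2/(1+y^2)$, Lemma 2 gives

$$
\frac1v\frac{\rm d}{{\rm d}t}\big[r(1-aW)\big]\ge\cos y-\nu|\cos x|-2a-\frac{ar}v\dot W\ge(1-\eta)q .
$$

Since $a\le\eta$, this proves (16) and global existence.

***2. The steering input.*** If $|y|\ge\pi$, then $\operatorname{sgn}(y)K\tilde y\ge k\pi/2>|\ell|$, so $|y|$ decreases. Thus $y$ and $\tilde y$ are bounded. By (16), so are $\rho/r$ and $(1+t)/\rho$. Hence $(1+t)|\omega_{\rm e}|$ is bounded.

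***3. Spinaway.*** Since $\rho\le\rho_0+2vt$, the clock $s=\int_0^tv\rho^{-1}{\rm d}\tau$ diverges, and ${\rm d}t/{\rm d}s\le3t$ for large $t$. So $t(s+1)\le e^3t(s)<2^5t(s)$ for large $s$. Condition (17), applied five times, gives the hypothesis of Lemma 3(ii). Therefore $(\phi,\delta)\to(0,0)$.

Conversely, suppose that $(\phi,\delta)\to(0,0)$ for an evader whose speed lies between two positive constants. By (1), $\rho$ eventually grows at least linearly and $\rho\dot\lambda\to0$. So $\dot\lambda=o(1/t)$. As $\theta_{\rm p}=\lambda-\pi-\phi$, condition (17) follows. ∎

## 7. Conclusion

Global directional capture does not require knowledge of the evader's turning capability. With unrestricted steering, any constant speed advantage suffices. One static law is then nearly optimal in worst-case time and, against an evader at top speed, in small-signal steering energy. With limited actuators, adjustable pursuer speed and known constant evader speed, strict advantages in speed and turning rate are necessary and sufficient.

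The results are analytical and assume exact measurements; we report no simulations. Less conservative gains, measurement noise and actuator dynamics remain to be studied.

## Appendix A. Properties of the lead angle

**Lemma 1.** *The function $\Gamma$ is odd and real analytic, with $|\Gamma|<\pi/2$ and $\Gamma'(0)=G$. With $m:=\frac13\sigma\tanh^2c_0\in(0,1)$, for all $x\in\mathbb R$:*

*(i) $1+|\Gamma'(x)|\le L$;*

*(ii) $\cos\Gamma(x)-\nu|\cos x|\ge q-\sigma$;*

*(iii) $|\sin\Gamma(x)|-\nu|\sin x|\ge m\min\{|x|,1\}$.*

**Proof.** We have $\sin\Gamma(x)=x\sqrt{f(x)}$, where $f(x)=x^{-2}(\nu^2\sin^2x+\sigma\tanh^2(c_0x))$ is positive and analytic, with $f(0)=G^2$. Also $\cos^2\Gamma\ge1-\nu^2-\sigma\ge2q/3$. This gives the first assertions.

(i) The quantity $|\sin\Gamma(x)|$ is the Euclidean norm of the vector $(\nu\sin x,\sqrt\sigma\tanh(c_0x))$, whose derivative has norm at most $G<2$. Hence $|\Gamma'|\le2/\sqrt{2q/3}\le3/q$.

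(ii) With $u=\nu|\cos x|\le\nu$, we have $\cos\Gamma-u\ge\sqrt{1-\nu^2-\sigma+u^2}-u$. The right side decreases in $u$, so it is at least $\sqrt{1-\sigma}-\nu\ge q-\sigma$.

(iii) For $x\ne0$, the left side equals $\sigma\tanh^2(c_0x)/(|\sin\Gamma(x)|+\nu|\sin x|)$. The denominator is at most $3\min\{|x|,1\}$. By concavity, $\tanh(c_0|x|)\ge\min\{|x|,1\}\tanh c_0$. ∎

## Appendix B. A range estimate independent of the opponent's steering

In this appendix and the next, $x$, $y$ and $\vartheta$ are locally absolutely continuous on $[0,T)$ and satisfy (8) with either sign. The speed $v>0$ is constant, $n$ is measurable with values in $[0,\nu]$, and $\rho$ and $r$ are continuous with $0<r\le\rho$.

**Lemma 2.** *The function $W=y^2/(1+y^2)$ satisfies*

$$
\cos y-\nu|\cos x|-2a-\frac{ar}v\dot W\ge(1-\eta)q .
$$

**Proof.** Write $\Gamma=\Gamma(x)$, $p=y(y+\Gamma)$ and $\bar p=\max\{p,0\}/(1+y^2)$. Note that $p\ge-\Gamma^2/4\ge-1$.

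*Step 1 (Loss of radial speed).* We claim that $\cos\Gamma-\cos y\le8\bar p$. If $|y|\le|\Gamma|$, the left side is nonpositive. Otherwise let $d=(y^2-\Gamma^2)/2>0$. Then $p-d=(y+\Gamma)^2/2\ge0$. Also $\cos\Gamma-\cos y\le\min\{2,d\}$ and $1+y^2\le4+2d$. So

$$
(1+y^2)(\cos\Gamma-\cos y)\le8d\le8p,
$$

which proves the claim. With Lemma 1(ii), we obtain $\cos y-\nu|\cos x|\ge q-\sigma-8\bar p$.

*Step 2 (Change of $W$).* By (8),

$$
\frac rv\dot W=\frac r\rho\,\frac{\pm2y\ell}{(1+y^2)^2}-\frac r\rho\,\frac{2Kp}{(1+y^2)^2}.
$$

The first term is at most $2$, since $|y\ell|\le2|y|\le1+y^2$. If $p\le0$, then $K\le2k$, and the second term, with its sign, is at most $4k$. If $p>0$, then $K\ge2N\rho p/r$, and that term is at most $-4N\bar p^2$. In both cases, $\frac rv\dot W\le2+4k-4N\bar p^2$.

*Step 3 (Balance).* By (2), $a(4+4k)=\sigma$ and $4aN=16/\sigma$. The expression in the lemma is therefore at least

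$$
q-2\sigma-8\bar p+\frac{16}{\sigma}\bar p^2=q-3\sigma+\frac{(4\bar p-\sigma)^2}{\sigma}\ge(1-\eta)q .\qquad∎
$$

## Appendix C. Alignment in the stretched time

Let $s=\int_0^tv\rho^{-1}{\rm d}\tau$, and regard all signals as functions of $s$. Define

$$
\ell_0:=-\sin\Gamma(x)-n\sin x,\qquad V:=L^2|x|+|\tilde y| .
$$

**Lemma 3.** *(i) One has $|x|+|y|\le V\le2L^2(|x|+|y|)$ and the iISS estimate*

$$
\begin{aligned}
V'&\le-(L^2-L)|\ell_0|-2|\tilde y|+2L^2|\vartheta'|\\
&\le-\tfrac m2\min\{V,1\}+2L^2|\vartheta'| .
\end{aligned}\tag{18}
$$

*In particular, over any interval, $V$ increases by at most $2L^2$ times the variation of $\vartheta$.*

*(ii) Suppose that $s\to\infty$ as $t\to T^-$, and that $\sup_{0\le u\le1}|\vartheta(s+u)-\vartheta(s)|\to0$ as $s\to\infty$. Then $(x,y)\to(0,0)$.*

**Proof.** We use that the derivative of an absolutely continuous function vanishes almost everywhere on its zero set.

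(i) The bounds on $V$ follow from $|\Gamma(x)|\le(L-1)|x|$. By Lemma 1,

$$
x\ell_0\le0,\qquad m\min\{|x|,1\}\le|\ell_0|\le L|x| .
$$

Also $|\ell-\ell_0|=|\sin y+\sin\Gamma(x)|\le|\tilde y|$. By (8),

$$
x'=\ell-\vartheta',\qquad \tilde y'=(\pm1+\Gamma'(x))\ell-K\tilde y-\Gamma'(x)\vartheta' .
$$

Since $K\ge k$, it follows that

$$
|x|'\le-|\ell_0|+|\tilde y|+|\vartheta'|,\qquad|\tilde y|'\le L(|\ell_0|+|\tilde y|)-k|\tilde y|+L|\vartheta'| .
$$

Adding these with weights $L^2$ and $1$ gives the first line of (18), because $k\ge2L^2\ge L^2+L+2$. The second line follows from $L^2-L\ge L^2/2$ and the lower bound on $|\ell_0|$.

(ii) Let $\bar\vartheta(s)=\int_s^{s+1}\vartheta(u)\,{\rm d}u$, and fix $\epsilon>0$. For large $s$, the hypothesis gives $|\vartheta-\bar\vartheta|\le\epsilon$ and $|\bar\vartheta'|\le\epsilon$. Put

$$
\hat x=x+\vartheta-\bar\vartheta,\qquad\hat y=y+\Gamma(\hat x).
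$$

Then $|\hat x-x|\le\epsilon$, $|\hat y-\tilde y|\le L\epsilon$, and

$$
\hat x'=\ell-\bar\vartheta',\qquad\hat y'=(\pm1+\Gamma'(\hat x))\ell-K\tilde y-\Gamma'(\hat x)\bar\vartheta' .
$$

Let $X=\max\{|\hat x|-\epsilon,0\}$ and $Y=\max\{|\hat y|-L\epsilon,0\}$. Where $X>0$, the numbers $\hat x$ and $x$ have the same sign. Where $X=0$, we have $|x|\le2\epsilon$, and so $|\ell_0|\le2L\epsilon$. In both cases,

$$
X'\le-|\ell_0|+|\tilde y|+2L\epsilon .
$$

Where $Y>0$, the numbers $\hat y$ and $\tilde y$ have the same sign. Where $Y=0$, we have $|\tilde y|\le2L\epsilon$. In both cases,

$$
Y'\le L(|\ell_0|+|\tilde y|)-k|\tilde y|+2kL\epsilon .
$$

The function $\hat V=L^2X+Y$ satisfies $\hat V\le V\le\hat V+4L^2\epsilon$. Adding the last two inequalities as in (i) gives

$$
\hat V'\le-\tfrac m2\min\{\hat V,1\}+C\epsilon,\qquad C:=2L^3+2kL .
$$

If $C\epsilon<m/2$, then $\limsup\hat V\le2C\epsilon/m$. Hence $\limsup V\le(2C/m+4L^2)\epsilon$. Letting $\epsilon\to0$ proves that $V\to0$. ∎
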